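\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\def\zg{\mathbf{z}}\def\xg{\mathbf{x}}\def\sg{\mathbf{s}}\def\gv{\mathbf{g}}
\def\eg{\mathbf{e}}\def\Mg{\mathbf{M}}\def\Rg{\mathbf{R}}\def\Ig{\mathbf{I}}
\def\Hg{\mathbf{H}}\def\Wg{\mathbf{W}}\def\Qg{\mathbf{Q}}
\def\Pig{\boldsymbol{\Pi}}\def\CN{\mathcal{CN}}\def\UU{\mathcal{U}}
\def\Mc{\widehat{\mathbf{M}}}\def\Pic{\widehat{\boldsymbol{\Pi}}}
\def\tr{\mathrm{tr}}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Cor}{Corollary}[section]

\begin{document}
\title{Worst-case performance of robust covariance matrix estimates for subspace methods in additive impulsive noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For elliptical data, an $M$-estimator of scatter built with $\sigma_1N$ snapshots behaves asymptotically like a Wishart matrix built with $N$. This rule does not apply to a signal received in impulsive noise, whose distribution is not elliptical. This paper determines what remains of it for $k$ Gaussian sources received by $m$ sensors in spatially white compound-Gaussian noise of finite power. Performance is measured by the asymptotic variance of the estimated signal subspace, relative to that of the sample covariance matrix in Gaussian noise of the same power. Firstly, we prove that Gaussian noise is the worst noise for Tyler's estimator, at all source powers, if and only if $3k\le 2m+8$. The factor $1+1/m$ is then a guarantee for every texture distribution. Secondly, we solve the minimax problem over the $M$-estimators of Maronna and Tyler for large arrays. When $k/m\to\alpha<1$, the best worst-case factor tends to $1$ if $\alpha\le2/3$ and to $4/(27\alpha^2(1-\alpha))$ otherwise, and Tyler's estimator attains this limit.
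\end{abstract}

\section{Introduction}
Subspace methods such as MUSIC and ESPRIT extract their parameters from the principal eigenvectors of an estimated covariance matrix. In impulsive noise, the Sample Covariance Matrix (SCM) is commonly replaced by an $M$-estimator of Maronna \cite{Maronna76} or by Tyler's estimator \cite{Tyler87}. The usual justification is a theorem of Tyler \cite{Tyler83}, carried over to complex data by Mahot, Pascal, Forster and Ovarlez \cite{Mahot13} (see also \cite{Ollila12}). For elliptical snapshots, every smooth scale-invariant function of an $M$-estimate has the asymptotic distribution given by a Wishart matrix, with the variance multiplied by a constant $\sigma_1$. For Tyler's estimator in dimension $m$, $\sigma_1=1+1/m$ whatever the elliptical distribution.

This justification misses the case for which it is needed. The texture of an impulsive noise scales the noise and leaves the signal unchanged, so their sum is not elliptical. The MUSIC experiment of \cite{Mahot13}, with a Gaussian source in K-distributed noise, is of this kind, and the good behavior observed there lies outside the theorems of that paper. Abeida and Delmas \cite{Abeida19} later obtained the asymptotic distribution of the projector in additive non-Gaussian noise for the SCM, while their result for $M$-estimators assumes elliptical observations. For the additive model, consistency results exist for sign covariance matrices \cite{Visuri01}, and for Maronna's estimator with a fixed number of sources in the random matrix regime \cite{Couillet15}. Tyler's estimator is also known to recover the subspace exactly when enough snapshots are free of noise \cite{Zhang16}. To our knowledge, no sharp variance bound valid for all textures has been available for an $M$-estimator.

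We therefore ask how many snapshots an $M$-estimator needs, in the worst compound-Gaussian noise, to estimate the signal subspace as well as the SCM does with $N$ snapshots in Gaussian noise of the same power. We assume $k$ Gaussian sources, white noise of finite power, independent snapshots and $N\to\infty$. The answers are as follows.
\begin{itemize}
\item[-] For Tyler's estimator, $(1+1/m)N$ snapshots suffice for all source powers and all textures if and only if $3k\le2m+8$. This covers every $k<m$ for arrays of up to $11$ sensors. The first exception is $m=12$, $k=11$.
\item[-] If $3k\le2m+6$, an explicit Maronna estimator lowers the factor to at most $1+1/(3(m-k)+8)$.
\item[-] In large arrays, the fraction $k/m=2/3$ is a barrier for all these $M$-estimators. We compute the limit of the minimax factor on both sides of it, and show that Tyler's estimator attains it.
\end{itemize}
The first result reverses the behavior of ordinary principal component analysis, for which constant noise power is the most favorable case \cite{Hong18}. The question is of the kind studied by Huber \cite{Huber64} and by Chernoff and Savage \cite{Chernoff58} for location, and in \cite{Tyler87,Paindaveine06} for the shape of an elliptical distribution. There, symmetry fixes the population value of the estimate. Here the eigenvalues of that value solve a coupled system of equations involving the whole texture distribution, and the main work is to control them without solving it.

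Section \ref{sec:back} presents the model and the tools, and Section \ref{sec:ref} the known properties that serve as a reference. Section \ref{sec:main} contains the results, Section \ref{sec:num} evaluates them in the setting of \cite{Mahot13}, and Section \ref{sec:concl} concludes.

Bold lowercase and uppercase letters denote vectors and matrices, $^H$ is the conjugate transpose, and $\CN$ is the circular complex Gaussian distribution. The symbol $\Gamma_n$ denotes a Gamma variable of shape $n$ and scale $1$. Gamma variables in the same expression are independent.

\section{Background}\label{sec:back}
\subsection{Signal model}
The snapshots $\zg_1,\dots,\zg_N\in\mathbb C^m$ are independent copies of
\begin{equation}\label{eq:model}
\zg=\sg+\sqrt\tau\,\gv,\qquad \sg\sim\CN(\mathbf 0,\Rg),\quad \gv\sim\CN(\mathbf 0,\Ig_m),
\end{equation}
where $\sg$, $\gv$ and the texture $\tau>0$ are independent. The distribution of $\tau$ is arbitrary, and $\bar\tau=E[\tau]$ is the noise power. The noise is Gaussian when $\tau$ is constant. The matrix $\Rg$ has known rank $k$, with $1\le k<m$, and we put $q=m-k$. Its eigenvalues are
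\[
p_1\ge\dots\ge p_k>p_{k+1}=\dots=p_m=0,
\]
with orthonormal eigenvectors $\eg_l$. The orthogonal projector on its range is $\Pig$.

\subsection{$M$-estimators of scatter}
An $M$-estimate $\Mc$ and its population value $\Mg$ are positive definite solutions of
\begin{equation}\label{eq:M}
\Mc=\frac1N\sum_{n=1}^Nu(\zg_n^H\Mc^{-1}\zg_n)\zg_n\zg_n^H,\qquad
\Mg=E\left[u(\zg^H\Mg^{-1}\zg)\zg\zg^H\right].
\end{equation}
Let $\psi(s)=su(s)$ and $K=\sup\psi$. The class $\UU_m$ consists of Tyler's weight $u_T(s)=m/s$ and of all Maronna weights. For the latter, $u$ is nonnegative, continuous and nonincreasing on $[0,\infty)$, $m<K<\infty$, and $\psi$ is nondecreasing, and strictly increasing where $\psi<K$.

Since $\zg$ has a density, $\Mg$ exists and is unique, and $\Mc$ exists almost surely for large $N$ \cite{Maronna76,Tyler87}. For $u_T$, uniqueness is up to scale. The real representation used in \cite{Mahot13} transfers these facts to complex data. The solutions of the population equation are the minimizers of
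\begin{equation}\label{eq:crit}
E\left[\rho(\zg^H\Mg^{-1}\zg)-\rho(\zg^H\zg)\right]+\log\det\Mg,\qquad \rho'=u,
\end{equation}
which is geodesically convex \cite{Wiesel12,Dumbgen15}. The empirical criterion is also geodesically convex and converges uniformly on compact sets. Hence $\Mc\to\Mg$ almost surely, after normalization in Tyler's case. We denote by $\Pic$ the projector on the $k$ principal eigenvectors of $\Mc$.

\subsection{Uniform distribution on the simplex}
Let $D=(D_1,\dots,D_n)$ be uniform on the unit simplex. It is obtained by dividing $n$ independent unit exponentials by their sum, and it is independent of that sum. We use three standard facts.
\begin{itemize}
\item[(D1)] For $c_i>0$, the vector $(c_iD_i/\sum_lc_lD_l)_i$ has density proportional to $(\sum_id_i/c_i)^{-n}$.
\item[(D2)] For $X=\sum_ix_iD_i$ and $f$ smooth on the range of $X$,
\[
n\,E[(X-E[X])f(X)]=E\Big[f'(X)\Big(\sum_ix_i^2D_i-X^2\Big)\Big].
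\]
This is the divergence theorem for the vector field $(D_i(x_i-X)f(X))_i$.
\item[(D3)] Call a function of $D$ \emph{increasing} if it is nondecreasing in the tail sums $C_i=D_i+\dots+D_n$, $2\le i\le n$. A linear form $\sum c_iD_i$ with $c_1\le\dots\le c_n$ is increasing. Two increasing functions have nonnegative covariance. The same holds under the density proportional to $1/\sum c_iD_i$ when $0<c_1\le\dots\le c_n$.
\end{itemize}
Fact (D3) is the FKG inequality, which holds for every density satisfying $f(x\vee y)f(x\wedge y)\ge f(x)f(y)$ \cite{Karlin80}. Indeed, $(C_i)$ is uniform on the lattice $\{1\ge C_2\ge\dots\ge C_n\ge0\}$, and $-\log\sum c_iD_i$ has nonnegative mixed second derivatives in the $C_i$. The one-dimensional covariance inequality for monotone functions will be called Chebyshev's inequality.

\section{Reference performance}\label{sec:ref}
\subsection{Known asymptotic distributions}
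All the estimators below satisfy
\begin{equation}\label{eq:clt}
\sqrt N(\Pic-\Pig)\overset{d}{\longrightarrow}\Wg+\Wg^H,\qquad
\Wg=\sum_{j\le k<l}\sqrt{V_j}\,w_{lj}\,\eg_l\eg_j^H,
\end{equation}
with independent $w_{lj}\sim\CN(0,1)$ and some variances $V_1,\dots,V_k$. For the SCM in Gaussian noise of power $\bar\tau$, these are \cite{Stoica89}
\begin{equation}\label{eq:VG}
V_j^G=\bar\tau(p_j+\bar\tau)/p_j^2,
\end{equation}
which is also the Cram\'er--Rao bound for an unstructured subspace. For an $M$-estimator in Gaussian noise, $V_j=\sigma_1V_j^G$ \cite{Mahot13}. For the SCM under (\ref{eq:model}) with $E[\tau^2]<\infty$, $V_j=V_j^G+\mathrm{Var}(\tau)/p_j^2$ (see \cite{Abeida19}).

\subsection{The worst-case factor}
Let $H$ be a differentiable real function of the projector, such as a MUSIC direction of arrival. By (\ref{eq:clt}), the asymptotic variance of $H(\Pic)$ is $\sum_jc_jV_j$, where the $c_j\ge0$ depend only on $H$ and $\Rg$. Thus $V_j\le\sigma V_j^G$ for all $j$ means that, for every such $H$, the estimator with $\sigma N$ snapshots is at least as accurate as the Gaussian reference with $N$. We define
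\begin{equation}\label{eq:sigmastar}
\sigma^\star(u,m,k)=\sup\ V_j/V_j^G,
\end{equation}
where the supremum runs over $j\le k$, all $\Rg$ of rank $k$ and all textures with $\bar\tau<\infty$. For the SCM it is infinite. For an $M$-estimator it is at least the Gaussian value of $\sigma_1$.

\section{Main results in additive noise}\label{sec:main}
\subsection{Asymptotic distribution of the estimated subspace}
By uniqueness, $\Mg$ commutes with every unitary matrix that commutes with $\Rg$. Hence $\Mg=\sum_l\mu_l\eg_l\eg_l^H$, with $\mu_i=\mu_l$ whenever $p_i=p_l$. We associate with each coordinate the line
\[
t_l=t_l(\tau)=(p_l+\tau)/\mu_l.
\]
The coordinates of $\xg=\Mg^{-1/2}\zg$ in the basis $(\eg_l)$ have independent uniform phases, and $|x_l|^2=t_l\xi_l$ with independent unit exponentials $\xi_l$. With two further such variables $\xi',\xi''$, put
\[
S=\sum_lt_l\xi_l,\quad S_{il}=S+t_i\xi'+t_l\xi'',\quad
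A_{il}=E[u(S_{il})\mid\tau],\quad B_{il}=E[u(S_{il})^2\mid\tau].
\]
Given $\tau$, the Laplace transforms of $S$ and $S_{il}$ are
\[
F(s)=\prod_l(1+st_l)^{-1},\qquad F_{il}=(1-v_i)(1-v_l)F,\qquad\text{where } v_l=\frac{st_l}{1+st_l}.
\]
For $i\ne l$ we have
\begin{align}
E[(|x_i|^2-|x_l|^2)f(S)\mid\tau]&=(t_i-t_l)E[f(S_{il})\mid\tau],\label{eq:id1}\\
E[|x_i|^2|x_l|^2f(S)\mid\tau]&=t_it_lE[f(S_{il})\mid\tau].\label{eq:id2}
\end{align}
Both are immediate for $f(S)=e^{-sS}$, and follow in general from the uniqueness of Laplace transforms.

\begin{Lem}\label{lem:cross}
Let $u\in\UU_m$ and $p_i>p_l$. Then $\mu_i>\mu_l$, and the decreasing line $t_i-t_l$ vanishes at
\[
\tau_{il}=E[\tau A_{il}]/E[A_{il}]\in(0,\bar\tau].
\]
Moreover, $E[(t_i-t_l)A_{il}\varphi(\tau)]\ge0$ for every nonincreasing $\varphi$ for which the expectation exists.
\end{Lem}
\begin{IEEEproof}
Since $u(s)\le K/s$ and $E[1/\Gamma_2]=1$, we have $A_{il}\le K/\max(t_i,t_l)$. So $A_{il}$ and $\tau A_{il}$ are bounded. Equation (\ref{eq:M}) gives $E[u(S)|x_l|^2]=1$ for every $l$, and (\ref{eq:id1}) yields
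\begin{equation}\label{eq:bal}
E[(t_i-t_l)A_{il}]=0.
\end{equation}
The two lines therefore meet at $\tau_{il}$, and $\mu_i/\mu_l=(p_i+\tau_{il})/(p_l+\tau_{il})>1$. As $A_{il}$ is nonincreasing in $\tau$, Chebyshev's inequality gives $\tau_{il}\le\bar\tau$. The last claim follows from (\ref{eq:bal}) and $(t_i-t_l)(\varphi(\tau)-\varphi(\tau_{il}))\ge0$.
\end{IEEEproof}

\begin{Thm}\label{th:clt}
Under (\ref{eq:model}), for every $u\in\UU_m$ and every texture, (\ref{eq:clt}) holds with
\begin{equation}\label{eq:V}
V_j=\frac{E[\tau(p_j+\tau)B_{jm}]}{p_j^2\,(E[A_{jm}])^2}<\infty.
\end{equation}
\end{Thm}
\begin{IEEEproof}
The proof is a standard linearization, given in Appendix \ref{app:clt}.
\end{IEEEproof}

\subsection{When Gaussian noise is the worst noise}
\begin{Thm}\label{th:main}
Consider Tyler's estimator under (\ref{eq:model}), with $\bar\tau<\infty$.
\begin{itemize}
\item[(i)] Suppose that at least one of the following conditions holds:
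\begin{equation}\label{eq:cond}
\text{(a)}\ \ 3k\le2m+8,\qquad\qquad\text{(b)}\ \ \sum_{l=1}^k\frac{p_l}{p_l+\bar\tau}\le\frac{2m-1}3.
\end{equation}
Then $V_j\le(1+1/m)V_j^G$ for every $j\le k$, with equality if and only if the noise is Gaussian.
\item[(ii)] If $3k>2m+8$, there are a matrix $\Rg$ of rank $k$ and a two-valued texture for which $V_k>(1+1/m)V_k^G$.
\end{itemize}
Consequently, $\sigma^\star(u_T,m,k)=1+1/m$ if and only if $3k\le2m+8$.
\end{Thm}

Tyler's estimator ignores the scale of each snapshot. The theorem therefore also covers sources with a common texture of their own, if $\tau$ is read as the ratio of the noise texture to the source texture. A constant ratio gives back an elliptical model.

\subsection{Proof of Theorem \ref{th:main}}
\subsubsection{Notations}
Rescale the data so that $\bar\tau=1$, and fix $j\le k$. Put $h=\tau-1$, $\theta_l=1/(1+p_l)$ and $\bar t_l=t_l(1)=E[t_l]$. Then
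\[
t_l=\bar t_l(1+\theta_lh).
\]
By Lemma \ref{lem:cross}, any two distinct lines cross in $(0,1]$. Hence
\begin{equation}\label{eq:order}
\theta_l,\ \ \bar t_l\ \text{ and }\ \bar t_l\theta_l\ \text{ are nondecreasing in }l,\qquad \bar t_l(1-\theta_l)\text{ is nonincreasing in }l.
\end{equation}
Let $[1]\le\dots\le[m+2]$ be the list $1,\dots,m$ with $j$ and $m$ each repeated. Then
\[
S_{jm}=\Gamma_{m+2}\,\zeta,\qquad \zeta=\sum_{i=1}^{m+2}D_it_{[i]},
\]
where $D$ is uniform on the simplex and $D$, $\Gamma_{m+2}$, $\tau$ are independent. It follows that
\[
A_{jm}=\frac m{m+1}E[\zeta^{-1}\mid\tau],\qquad B_{jm}=\frac m{m+1}E[\zeta^{-2}\mid\tau].
\]
We fix the free scale of $\Mg$ by requiring $E[\zeta^{-1}]=1$. Formula (\ref{eq:V}) becomes
\begin{equation}\label{eq:r}
\frac{V_j}{V_j^G}=\frac{m+1}m\,r_j,\qquad r_j=E\left[\frac{(1+h)(1+\theta_jh)}{\zeta^2}\right].
\end{equation}
In Gaussian noise all the $t_l(1)$ coincide, so $\zeta=1$ and $r_j=1$.

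We also use the integral representations $A_{il}=m\int_0^\infty F_{il}\,ds$ and $B_{il}=m^2\int_0^\infty sF_{il}\,ds$. Such integrals are familiar for sign covariance matrices \cite{Durre16}. Define, also for $i=l$,
\[
\beta_{il}=\frac1mE[t_it_lB_{il}]=m\,E\int_0^\infty v_iv_lF\,\frac{ds}s .
\]
Equation (\ref{eq:M}) reads $mE\int_0^\infty v_lF\,ds/s=1$. Since $t_lF_{il}=v_l(1-v_i)F/s$ and $(v_lF)'=v_l(1-v_l-\sum_iv_i)F/s$, we obtain
\begin{equation}\label{eq:beta}
E[t_lA_{il}]=1-\beta_{il},\qquad \beta_{ll}+\sum_{i=1}^m\beta_{il}=1.
\end{equation}

\subsubsection{Three intermediate results}
Besides the ordering (\ref{eq:order}), the first lemma is all that we need to know about the solution of (\ref{eq:M}).

\begin{Lem}\label{lem:one}
For all $k<m$, we have $\beta_{1m}\le1/(m+1)$, and $\bar t_l\ge1$ for every $l$.
\end{Lem}
\begin{IEEEproof}
For fixed $\tau$, let $\langle\cdot\rangle_{il}$ be the average over $s>0$ with density proportional to $F_{il}$. If $c'\ge c$, then $(1+sc)/(1+sc')$ is nonincreasing in $s$. Increasing the coefficients of a density proportional to $\prod(1+sc_n)^{-1}$ therefore makes $s$ stochastically smaller. All the $t_l$, and all the ratios $t_l/t_1$, are nondecreasing in $\tau$. So both $s$ and $st_1$ decrease stochastically as $\tau$ grows. In particular, $\langle v_1\rangle_{il}$ and $\langle s/(1+st_m)\rangle_{il}$ are nonincreasing in $\tau$.

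We use $v_i-v_l=s(t_i-t_l)(1-v_i)(1-v_l)$ and Lemma \ref{lem:cross} twice:
\begin{align*}
\beta_{1i}-\beta_{1m}&=E\big[(t_i-t_m)A_{im}\langle v_1\rangle_{im}\big]\ge0\qquad(1\le i\le m),\\
E[A_{jm}]-E[A_{1m}]&=E\big[(t_1-t_j)A_{1j}\langle s/(1+st_m)\rangle_{1j}\big]\ge0.
\end{align*}
The first line and (\ref{eq:beta}) give $(m+1)\beta_{1m}\le1$. The second line, Chebyshev's inequality and (\ref{eq:beta}) give
\[
\frac m{m+1}\,\bar t_1=\bar t_1E[A_{jm}]\ge\bar t_1E[A_{1m}]\ge E[t_1A_{1m}]=1-\beta_{1m}\ge\frac m{m+1}.
\]
Finally, $\bar t_l\ge\bar t_1$ by (\ref{eq:order}).
\end{IEEEproof}

The second lemma concerns a single value of $\tau$, and it is where the threshold appears. For $b\in[0,1]$, let
\begin{align}
\Phi_\tau(b)&=\frac2{1+bh}-1+(1+\theta_j)h-\frac{(1+h)(1+\theta_jh)}{(1+bh)^2}\label{eq:Phi}\\
&=h^2\left[\frac{(1+\theta_j)b}{1+bh}-\frac{(1-b)(\theta_j-b)}{(1+bh)^2}\right].\label{eq:Phi2}
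\end{align}
This function is nondecreasing, since $\Phi_\tau'(b)=2h^2(1-b+\theta_j\tau)/(1+bh)^3$.

\begin{Lem}\label{lem:Phi}
Under either condition in (\ref{eq:cond}), $E[\Phi_\tau(\sum_iD_i\theta_{[i]})]>0$ for each fixed $\tau>0$ different from $1$.
\end{Lem}
\begin{IEEEproof}
See Appendix \ref{app:Phi}.
\end{IEEEproof}

The third lemma describes an unfavorable situation. There are $k-1$ strong sources and one weak source, and a fraction $\varepsilon$ of the snapshots is almost free of noise.

\begin{Lem}\label{lem:bad}
Let $u\in\UU_m$, $k\ge4$, $\alpha=(k-3)/m$ and $0<\varepsilon<\alpha$. There are $a>0$, $T\in[1,\alpha/(\alpha-\varepsilon)]$ and a sequence of models with two-valued textures along which
\begin{equation}\label{eq:bad}
\frac{V_k}{V_k^G}\longrightarrow\frac{E[u(S')^2]}{(E[u(S')])^2}\cdot\frac1{(1-\varepsilon)Y^2},
\end{equation}
where $S'=a\Gamma_{k-1}+aT\Gamma_{q+3}$ and
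\begin{equation}\label{eq:Y}
Y=1-\varepsilon+\varepsilon\,\frac{E[u(a\Gamma_{k-1})]}{E[u(S')]}\le\frac{\alpha(1-\varepsilon)}{\alpha-\varepsilon}.
\end{equation}
\end{Lem}
\begin{IEEEproof}
See Appendix \ref{app:bad}.
\end{IEEEproof}

\subsubsection{End of the proof of (i)}
Suppose that $\tau$ is not constant. Define the following functions of $D$:
\[
\omega=\Big(\sum_iD_i\bar t_{[i]}\Big)^{-1},\qquad \widehat D_i=\omega D_i\bar t_{[i]},\qquad b=\sum_i\widehat D_i\theta_{[i]}.
\]
Then $\zeta=(1+bh)/\omega$, and $\omega\le1$ by Lemma \ref{lem:one}. Let $\chi(b)$ be the mean of $(1+bh)^{-1}$ over $\tau$, and let $w_n=E[\omega^n]$. The normalization of $\Mg$ is $E[\omega\chi(b)]=1$. We prove in turn the three inequalities
\begin{equation}\label{eq:chain}
r_j\ <\ 2E[\omega^2\chi(b)]-w_2\ \le\ \frac{w_2(2-w_1)}{w_1}\ \le\ 1.
\end{equation}

\emph{First inequality.} We have $\omega=\sum_i\widehat D_i/\bar t_{[i]}$. By (D1), for fixed $\tau$ and some constant $c>0$,
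\[
E[\omega^2\Phi_\tau(b)]=c\,E\Big[\Big(\sum_iD_i/\bar t_{[i]}\Big)^{-m}\,\Phi_\tau\Big(\sum_iD_i\theta_{[i]}\Big)\Big].
\]
Both factors on the right are increasing, by (\ref{eq:order}). By (D3) and Lemma \ref{lem:Phi}, the expression is positive for $\tau\ne1$, and it vanishes for $\tau=1$. Averaging over $\tau$ in (\ref{eq:Phi}), with $E[h]=0$, gives the first inequality.

\emph{Second inequality.} The function $\chi$ is convex and satisfies $\chi\ge1=\chi(0)$, so it is nondecreasing. Moreover,
\[
\frac b{1-b}=\frac{\sum_iD_i\bar t_{[i]}\theta_{[i]}}{\sum_iD_i\bar t_{[i]}(1-\theta_{[i]})}
\]
is increasing by (\ref{eq:order}), and so is $-\omega$. We apply (D3) under the density proportional to $\omega$, and get
\[
w_1E[\omega^2\chi(b)]\le w_2E[\omega\chi(b)]=w_2.
\]

\emph{Third inequality.} Write $\omega=1/(1+X)$, with $X=\sum_ix_iD_i$ and $x_i=\bar t_{[i]}-1\ge0$. The largest coefficient $x_{\max}$ occurs at least twice, so $2x_{\max}\le(m+2)E[X]$. Also $\sum_ix_i^2D_i\le x_{\max}X$. Fact (D2) with $f(X)=(1+X)^{-2}$ gives
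\[
E[X\omega^2]\ge E[X]w_2-\frac{2x_{\max}}{m+2}E[X\omega^3]\ge E[X]\big(w_2-E[X\omega^2]\big).
\]
Since $w_1\ge1/(1+E[X])$ by Jensen's inequality,
\[
w_1-w_2=E[X\omega^2]\ge w_2\,\frac{E[X]}{1+E[X]}\ge w_2(1-w_1).
\]
This is the third inequality. Part (i) follows from (\ref{eq:r}) and (\ref{eq:chain}).

\subsubsection{End of the proof of (ii)}
The conditions $3k>2m+8$ and $k<m$ imply $k\ge11$. Apply Lemma \ref{lem:bad} to $u_T$. The variable $S'$ is the product of $\Gamma_{m+2}$ and an independent variable, so the first factor in (\ref{eq:bad}) is at least $(m+1)/m$. As $\varepsilon\to0$ we have $T=1+O(\varepsilon)$, and hence
\[
Y=1+\varepsilon\Big(\frac{m+1}{k-2}-1\Big)+O(\varepsilon^2),\qquad
\frac1{(1-\varepsilon)Y^2}=1+\varepsilon\Big(3-\frac{2(m+1)}{k-2}\Big)+O(\varepsilon^2).
\]
The last coefficient of $\varepsilon$ is positive exactly when $3k>2m+8$. For small $\varepsilon$, the limit in (\ref{eq:bad}) then exceeds $1+1/m$, and the proof is complete.

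\subsection{Maronna estimators with a smaller factor}
When there are fewer sources than the threshold allows, the margin can be exchanged for efficiency. For an integer $\nu\ge2$, let
\begin{equation}\label{eq:unu}
u_\nu(s)=E\left[\frac{m+\nu}{s+\Gamma_\nu}\right].
\end{equation}
This is a Maronna weight with $K=m+\nu$. It is the Student weight with the constant $\nu$ in the denominator replaced by $\Gamma_\nu$.

\begin{Cor}\label{cor}
If $2\le\nu\le2m+8-3k$, then $\sigma^\star(u_\nu,m,k)\le1+1/(m+\nu)$. The largest such $\nu$ gives the bound $1+1/(3q+8)$.
\end{Cor}
\begin{IEEEproof}
Let $\Mg$ be the population value for $u_\nu$, and append $\nu$ independent $\CN(0,1)$ coordinates to $\zg$. The block diagonal matrix with blocks $\Mg$ and $\Ig_\nu$ solves Tyler's equation in dimension $m+\nu$. Indeed, the first block is (\ref{eq:M}), the cross block vanishes by symmetry, and the last block is a multiple of $\Ig_\nu$ whose value is forced by the trace.

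The new coordinates act as sources with constant lines, that is with $\theta_l=0$, and we list them first. The crossing argument of Lemma \ref{lem:cross} and the proof of (i) under (a) apply to such lines unchanged. Condition (a) now reads $3(k+\nu)\le2(m+\nu)+8$. So (\ref{eq:V}), evaluated for the enlarged Tyler problem, is at most $(1+1/(m+\nu))V_j^G$. The weight $u_\nu$ has the same $A_{jm}$ as that problem, and a smaller $B_{jm}$ by Jensen's inequality.
\end{IEEEproof}

\subsection{The minimax factor for large arrays}
Define
\[
\Lambda(\alpha)=1\quad\text{for }\alpha\le\frac23,\qquad\qquad
\Lambda(\alpha)=\frac4{27\alpha^2(1-\alpha)}\quad\text{for }\frac23\le\alpha<1.
\]
In the next theorem, the limit $N\to\infty$ has already been taken in the definition of $\sigma^\star$.

\begin{Thm}\label{th:minimax}
For all $1\le k<m$ and all $u\in\UU_m$,
\begin{equation}\label{eq:low}
\sigma^\star(u,m,k)\ge\Lambda\Big(\frac{k-3}m\Big).
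\end{equation}
If $m\to\infty$ and $k/m\to\alpha\in[0,1)$, then
\[
\lim\ \inf_{u\in\UU_m}\sigma^\star(u,m,k)=\lim\ \sigma^\star(u_T,m,k)=\Lambda(\alpha).
\]
\end{Thm}
\begin{IEEEproof}
\emph{Lower bound.} Gaussian noise gives $\sigma^\star\ge1$, since $B_{jm}\ge A_{jm}^2$. If $\alpha'=(k-3)/m>2/3$, Lemma \ref{lem:bad} gives
\[
\sigma^\star\ge\frac{(\alpha'-\varepsilon)^2}{\alpha'^2(1-\varepsilon)^3}.
\]
The choice $\varepsilon=3\alpha'-2$ proves (\ref{eq:low}).

\emph{Reduction of the upper bound.} For $\alpha<2/3$, Theorem \ref{th:main} applies. Let $\alpha\ge2/3$, and keep the notations of its proof, so that
\[
r_j=(m+1)\beta_{jm}/(\bar t_j\bar t_m).
\]
We show that $r_j\le(1+O(1/m))\max(1,\Lambda_m)$, uniformly in $\Rg$, $j$ and the texture, where
\[
\Lambda_m=\frac{4m^2(m+1)}{27(q+1)(k-1)^2}\longrightarrow\Lambda(\alpha).
\]
By (\ref{eq:beta}), $q\beta_{jm}\le1$. Since $\bar t_j\ge1$, we have $r_j\le1$ whenever $\bar t_m\ge(m+1)/q$. We also have $r_j\le1$ under condition (b). In the remaining case,
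\[
1\le\bar t_l\le(m+1)/q,\qquad \sum_l(1-\theta_l)\ge m/2,\qquad \sum_l\theta_l\ge q.
\]
Put $\Sigma=\sum_lt_l$. Then $\Sigma\ge m/2+q\tau$, while $t_l\le(1+\tau)(m+1)/q$. So $t_l\le\eta\Sigma$ for all $l$ and $\tau$, with $\eta=O(1/m)$. By concavity of the logarithm,
\[
e^{-s(1+2\eta)\Sigma}\le F_{il}(s)\le(1+s\eta\Sigma)^{-1/\eta}.
\]
Therefore $B_{il}=m^2\Sigma^{-2}(1+O(1/m))$, uniformly in $i$, $l$ and $\tau$. As $0\le p_j\le p_1$, we can write $t_j=\lambda t_m+\lambda't_1$ with constants $\lambda,\lambda'\ge0$. Thus
\begin{equation}\label{eq:split}
\beta_{jm}\le(1+O(1/m))(\lambda\beta_{mm}+\lambda'\beta_{1m}),\qquad \bar t_j=\lambda\bar t_m+\lambda'\bar t_1.
\end{equation}
Lemma \ref{lem:one} gives $(m+1)\beta_{1m}\le1\le\bar t_1\bar t_m$. It remains to prove that $(m+1)\beta_{mm}\le\Lambda_m\bar t_m^2$.

\emph{Bound on $\beta_{mm}$.} Let $w=t_m\sum_{l>k}\xi_l/S$. By (\ref{eq:M}), $E[w]=q/m$. Weighting $\Gamma_q$ by its square turns it into $\Gamma_{q+2}$, so $E[w^2]=q(q+1)\beta_{mm}/m$. Put $y=E[w^2]/E[w]=(q+1)\beta_{mm}$. Then
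\[
\frac{q/m}{1-y}\le E\Big[\frac w{1-w}\Big]=E\Big[\frac{t_m\sum_{l>k}\xi_l}{\sum_{l\le k}t_l\xi_l}\Big]\le\frac{q\,\bar t_m}{k-1}.
\]
The first step is Jensen's inequality under the distribution weighted by $w$. The last uses the concavity of the ratio in $\tau$, and then $\bar t_l\ge1$. Consequently,
\[
\frac{(m+1)\beta_{mm}}{\bar t_m^2}\le\frac{m^2(m+1)}{(q+1)(k-1)^2}\,y(1-y)^2\le\Lambda_m,
\]
because $y(1-y)^2\le4/27$ on $[0,1]$. With (\ref{eq:split}), this proves the upper bound. Both limits then follow from (\ref{eq:low}) and the continuity of $\Lambda$.
\end{IEEEproof}

\section{Numerical illustration}\label{sec:num}
The values below are evaluations of the formulas, not Monte Carlo results.

\subsection{One source and three sensors}
The MUSIC experiment of \cite{Mahot13} has $m=3$ and $k=1$. It uses Huber's weight, proportional to $\min(1,c/s)$, with $c\approx3.920$ and $K\approx4.468$. In Gaussian noise, (\ref{eq:V}) gives the ratio
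\[
E[\min(1,c/\Gamma_5)^2]/(E[\min(1,c/\Gamma_5)])^2\approx1.067,
\]
which is the value of $\sigma_1$ reported there.

Gaussian noise is not the worst case for this weight. Let the source power tend to zero, and let the texture tend to $0$ with probability $\varepsilon$ and equal $1/(1-\varepsilon)$ otherwise. The limit of $\Mg$ is a multiple of the identity, fixed by the trace of (\ref{eq:M}). We choose $\varepsilon$ so that $t_l=c/3$ at the higher texture. This means $(1-\varepsilon)KE[\min(1,\Gamma_3/3)]=3$, or $\varepsilon\approx0.135$. Then (\ref{eq:V}) gives
\[
\frac{V_1}{V_1^G}\longrightarrow\frac{E[\min(1,3/\Gamma_5)^2]}{(1-\varepsilon)\big(\varepsilon+(1-\varepsilon)E[\min(1,3/\Gamma_5)]\big)^2}\approx1.136.
\]
By Corollary \ref{cor}, the weight $u_{11}$ has a factor of at most $15/14\approx1.071$ at every signal-to-noise ratio and in every compound-Gaussian noise of finite power. This includes K-distributed noise with any shape parameter.

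\subsection{Many sources}
For Tyler's estimator, the factor $1+1/m$ is guaranteed for up to $13$ sources with $16$ sensors, and up to $24$ sources with $32$ sensors. Beyond the threshold the loss grows slowly at first: $\Lambda(0.8)\approx1.16$ and $\Lambda(0.9)\approx1.83$.

\section{Conclusion}\label{sec:concl}
For Gaussian sources in white compound-Gaussian noise of finite power, the Wishart equivalence of \cite{Tyler83,Mahot13} survives as an inequality for subspace methods. For Tyler's estimator, it holds at all source powers exactly when $3k\le2m+8$. In large arrays, Tyler's estimator is asymptotically minimax in the class $\UU_m$, and a loss is unavoidable in this class once $k/m$ exceeds $2/3$.

These statements concern functions of the signal subspace as $N\to\infty$. They compare each noise with Gaussian noise of the same power, and do not assert efficiency for a given texture. In very impulsive K-distributed noise, likelihood methods can converge faster than $1/\sqrt N$ \cite{Abramovich15}. The exact minimax weight for a finite array is not determined here.

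\appendices
\section{Proof of Theorem \ref{th:clt}}\label{app:clt}
Let $\widehat\Qg=\Mg^{-1/2}\Mc\Mg^{-1/2}$, which tends to $\Ig_m$. It is a zero of the empirical mean of
\[
\Psi(\Qg,\xg)=u(\xg^H\Qg^{-1}\xg)\xg\xg^H-\Qg.
\]
The monotonicity of $u$ and $\psi$ makes $y\mapsto\log\psi(e^y)$ Lipschitz. Hence $\Psi$ is bounded and Lipschitz in $\Qg$ near $\Ig_m$, uniformly in $\xg$. Since $S=\|\xg\|^2$ has a density, dominated convergence shows that $E[\Psi]$ has derivative $-\mathcal D$ at $\Ig_m$, where
\[
\mathcal D\Hg=\Hg+E[u'(S)(\xg^H\Hg\xg)\xg\xg^H].
\]
With $\check\xg=\xg/\|\xg\|$ and $E[u(S)\xg\xg^H]=\Ig_m$, we find for Hermitian $\Hg$
\[
\tr(\Hg\,\mathcal D\Hg)=E\Big[\psi(S)\big(\|\Hg\check\xg\|^2-(\check\xg^H\Hg\check\xg)^2\big)+S\psi'(S)(\check\xg^H\Hg\check\xg)^2\Big].
\]
As $\xg$ has a positive density, this is positive for $\Hg\ne\mathbf0$, except for multiples of $\Ig_m$ in Tyler's case. In that case we impose $\tr\,\widehat\Qg=m$ and subtract $(\tr\,\Qg-m)\Ig_m$ from $\Psi$. This makes the derivative invertible and leaves the off-diagonal equations unchanged.

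A consistent zero of a Lipschitz estimating function whose mean has an invertible derivative is asymptotically linear \cite[Theorem 5.21]{vdV98}. Here this gives
\[
\mathcal D(\widehat\Qg-\Ig_m)=\frac1N\sum_n\Psi(\Ig_m,\xg_n)+o_P(N^{-1/2}).
\]
Let $j\le k<l$. Averaging over the phases gives $(\mathcal D\Hg)_{lj}=\kappa_jH_{lj}$, with $\kappa_j=1+E[u'(S)|x_l|^2|x_j|^2]$. For a unit exponential $\xi$, we have $tE[f'(a+t\xi)]=E[f(a+t\xi)]-f(a)$. Together with (\ref{eq:id2}), this yields
\[
E[u'(S)|x_l|^2|x_j|^2\mid\tau]=t_lA_{jl}-E[u(S)|x_l|^2\mid\tau].
\]
So $\kappa_j=E[t_mA_{jm}]$, and Lemma \ref{lem:cross} gives $(\mu_j-\mu_m)\kappa_j=p_jE[A_{jm}]$.

The variables $u(S)x_l\bar x_j$, for $j\le k<l$, are bounded, centered and uncorrelated, with zero pseudo-covariances. By (\ref{eq:id2}), their variances are $E[t_jt_mB_{jm}]$. Since $\mu_k>\mu_m$, the principal projector is differentiable at $\Mg$ and equals $\Pig$ there. To first order the diagonal blocks of $\Pic-\Pig$ vanish, and
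\[
\eg_l^H\Pic\eg_j=\frac{\sqrt{\mu_j\mu_m}}{\mu_j-\mu_m}\,\widehat Q_{lj}+o_P(N^{-1/2}).
\]
The central limit theorem now gives (\ref{eq:clt}) and (\ref{eq:V}).

\section{Proof of Lemma \ref{lem:Phi}}\label{app:Phi}
\subsection{Under condition (a)}
\emph{Reduction to two groups.} The list $(\theta_{[i]})$ contains $q+1$ ones, two copies of $\theta_j$, and $k-1$ other values. Let $\theta^*=(1+\theta_j)/2$. As $\Phi_\tau$ is nondecreasing, we may replace the $k-1$ other values by $0$, and $q-1$ of the ones by $\theta^*$. Four coordinates keep their values $1,1,\theta_j,\theta_j$.

Put $T=1+\theta^*h>0$, and write $1+h=T(1+\delta)$ and $1+\theta_jh=T(1-\delta)$, with $|\delta|<1$. Let $\gamma$ be the total mass of the $k-1$ coordinates with value $0$, and let $\zeta^*=\gamma+(1-\gamma)T$. Condition on all the coordinates of $D$ other than the four above, whose total mass is then some $d$. We have
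\[
1+h\sum_iD_i\theta_{[i]}=\zeta^*(1+\delta'Z),\qquad \delta'=\delta dT/\zeta^*,\quad|\delta'|\le|\delta|,
\]
where $Z$ has density $\frac34(1-z^2)$ on $[-1,1]$. Now $E[(1+\delta'Z)^{-1}]\ge1$, and
\[
E[(1+\delta'Z)^{-2}]=\sum_{n\ge0}\frac{3\,\delta'^{2n}}{2n+3}\le\frac1{1-\delta^2}.
\]
By (\ref{eq:Phi}), the expectation in the lemma is thus at least
\begin{equation}\label{eq:two}
E\Big[\frac2{\zeta^*}+2T-3-\frac{T^2}{\zeta^{*2}}\Big]=(T-1)^2\,E\Big[\frac{2L}{1+TL}-\frac1{(1+TL)^2}\Big],
\end{equation}
where $L=(1-\gamma)/\gamma$ is distributed as $\Gamma_{q+3}/\Gamma_{k-1}$, with $L=\infty$ if $k=1$. Note that $T\ne1$.

\emph{Positivity.} The last bracket increases with $L$, and (a) is equivalent to $k-1\le2q+7$. It suffices to treat $L=\Gamma_{q+3}/\Gamma_{2q+7}$, for which $E[L]=1/2$. Weighting this distribution by $2L$ gives that of $L^*=\Gamma_{q+4}/\Gamma_{2q+6}$. So we must show that
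\[
E[(1+TL)^{-2}]<E[(1+TL^*)^{-1}].
\]
Let $L_0=\Gamma_{q+4}/\Gamma_{2q+7}$. Let $U_1$ and $U_2$ be independent of $L_0$, with distributions $\mathrm{Beta}(q+3,1)$ and $\mathrm{Beta}(2q+6,1)$. Then $L$ is distributed as $L_0U_1$, and $L^*$ as $L_0/U_2$. Since $q\ge1$, we have $E[1/U_1]\le4/3$ and $E[1/U_2]\le8/7$. Given $y=TL_0$, Jensen's inequality in the variables $1/U_1$ and $1/U_2$ yields
\[
E\Big[\frac1{(1+yU_1)^2}\Big]\le E\Big[\frac1{1+2yU_1}\Big]\le\frac1{1+3y/2}<\frac1{1+8y/7}\le E\Big[\frac1{1+y/U_2}\Big].
\]
Hence (\ref{eq:two}) is positive.

\subsection{Under condition (b)}
Here write $b=\sum_iD_i\theta_{[i]}$. Apply (D2) with $f(b)=1/b$, and use $\sum_iD_i\theta_{[i]}^2\le b$. This gives
\[
\Big(\sum_i\theta_{[i]}-1\Big)E[1/b]\le m+1.
\]
Condition (b) means that $\sum_{l=1}^m\theta_l\ge(m+1)/3$, so $E[1/b]\le3$. In (\ref{eq:Phi2}), we use $1+\theta_j>2\theta_j$, $\theta_j-b\le\theta_j(1-b)$ and $1-b\le1+bh$, and obtain
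\[
\Phi_\tau(b)>\theta_jh^2\,\frac{3b-1}{1+bh}=\theta_jh^2\Big(\frac{3+h}{1/b+h}-1\Big).
\]
The right-hand side is convex and decreasing in $1/b$, and vanishes at $1/b=3$. Its expectation is therefore nonnegative.

\section{Proof of Lemma \ref{lem:bad}}\label{app:bad}
\subsection{Passage to the limit}
Take $p_1=\dots=p_{k-1}=1/\delta$ and $p_k=\delta$. Let $\tau=\delta$ with probability $\varepsilon$, and $\tau=1/(1-\varepsilon)$ otherwise. We let $\delta\to0$, so that $\bar\tau\to1$.

Multiply the first $k-1$ coordinates of $\zg$ by $\sqrt\delta$. By equivariance, the lines $t_l$ are unchanged. The distribution of the rescaled vector tends to a mixture of a Gaussian on the first $k-1$ coordinates, with weight $\varepsilon$, and a nonsingular Gaussian. On matrices $\mathrm{diag}(e^{-\phi_l})$, the criterion (\ref{eq:crit}) is convex in $\phi$ and converges pointwise. The slope at infinity of its limit, in the direction $\phi$, is at least
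\[
m\Big(\varepsilon\max_{l<k}\phi_l+(1-\varepsilon)\max_l\phi_l\Big)-\sum_l\phi_l.
\]
Since $m\varepsilon<k-1$, this is positive for every nonconstant $\phi$. In the two constant directions $\phi_l\equiv\pm1$, a Maronna weight gives the slopes $K-m$ and $m$. For Tyler's weight we impose $\sum\phi_l=0$. The limit criterion is thus coercive, and by convexity the minimizers stay bounded as $\delta\to0$. We pass to a subsequence along which they converge.

For $l<k$, $t_l$ then tends to a common value $a>0$ at both textures. For $l\ge k$, $t_l$ tends to $0$ at the lower texture, and to a positive limit at the higher one. All the $A_{il}$ and $B_{il}$ converge by dominated convergence, since $u(s)\le K/s$ and $k-1\ge3$. Equation (\ref{eq:bal}) for the pair $(k,m)$ shows that the positive limits for $l\ge k$ coincide, and we call their value $aT$. Substitution in (\ref{eq:V}) gives (\ref{eq:bad}).

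\subsection{Bounds on $T$ and $Y$}
Put $A_0=E[u(a\Gamma_{k-1})]$ and $A_1=E[u(S')]$. The limit of (\ref{eq:bal}) for the pair $(1,m)$ is
\[
(1-\varepsilon)(T-1)\,E[u(a\Gamma_k+aT\Gamma_{q+2})]=\varepsilon\,E[u(a\Gamma_k)].
\]
Hence $T\ge1$. As $u$ is nonincreasing, the expectation on the left is at least $A_1$, and that on the right is at most $A_0$. This gives
\begin{equation}\label{eq:TY}
T\le Y/(1-\varepsilon).
\end{equation}
As $\psi$ is nondecreasing, $u(x+y)\ge u(x)/(1+y/x)$. Write $G=\Gamma_{k-1}$, and let $\widetilde E$ be the expectation weighted by $u(aG)$, that is by $\psi(aG)/G$. By Chebyshev's inequality,
\[
\widetilde E[1/G]\le E[G^{-2}]/E[G^{-1}]=1/(k-3).
\]
Jensen's inequality then gives
\[
\frac{A_0}{A_1}\le1+T(q+3)\widetilde E[1/G]\le1+T\,\frac{1-\alpha}\alpha .
\]
Thus $Y\le1+\varepsilon T(1-\alpha)/\alpha$. Combined with (\ref{eq:TY}), this yields (\ref{eq:Y}) and $T\le\alpha/(\alpha-\varepsilon)$.

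\end{document}
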